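# Minimax Generalization Bounds for Preisach Hysteresis Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Preisach operator, a weighted superposition of two-threshold relays, is the standard model of rate-independent hysteresis and is routinely fitted to measured loads and responses. Its memory does not fade, and the number of trajectories needed to learn it has remained undetermined. In this study, its distribution-free minimax excess error is determined up to constant factors for every $L^p$ class of Preisach densities with $1<p\le\infty$, every sample size $N$, and every number $k$ of loading cycles. Constrained least squares attains the optimal rates, which are independent of the time length. For $p\ge4/3$, the error grows essentially as $(k/N^2)^{1/3}$ and saturates at $N^{-3/5}$, however oscillatory the inputs are. For $1<p<4/3$, it saturates at $N^{-(3p-2)/(4p-2)}$. For arbitrary finite Preisach measures it does not saturate, but the required sample size grows only logarithmically in $k$. For $p\ge2$, the minimax regret along a single trajectory of $N$ steps is shown to be of order $N^{2/5}$. The classical identification experiment based on first-order reversal curves is also proved to be suboptimal by a power of $N$.

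**Keywords:** Hysteresis, Preisach operator, Operator learning, Minimax rate, Offset Rademacher complexity

## 1. Introduction

Magnetic cores, piezoelectric actuators, and yielding structural members respond to the past extrema of their loads, regardless of how long ago those extrema occurred. Learning such input-output behavior from data is a recurring task in engineering. The standard model is the Preisach operator (Preisach, 1935; Brokate and Sprekels, 1996), which Mayergoyz (1986) characterized by the wiping-out of dominated extrema and the congruency of minor loops. It can be regarded as an infinitely wide recurrent layer of relays with a linear readout. It has also been built into neural architectures for hysteresis identification (Farrokh et al., 2020) and sequence modeling (Frydrych, 2026).

The identification of Preisach operators has been studied for decades. Hoffmann and Meyer (1989) proposed a least-squares method, Iyer and Shirley (2004) considered limited experimental data, and Tan and Baras (2005) analyzed recursive identification of a discretized operator. These studies do not provide minimax rates. General results on operator learning do not provide them either. The risk bounds of Gonon et al. (2020) for reservoir computing concern systems that forget their remote past, whereas a relay can hold its state indefinitely. For general Lipschitz operators, Kovachki et al. (2024) and Adcock et al. (2025) showed that algebraic rates are impossible. The closest statistical results concern multivariate distribution functions. Blei et al. (2007) determined their metric entropy in two dimensions, and Fang et al. (2021) obtained regression rates of $N^{-2/3}$, up to logarithms, on lattice designs. In the language of hysteresis, these results correspond to one loading cycle and a particular input distribution. The optimal rates for arbitrary loading histories appear to have remained open.

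In this study, these rates are determined without any assumption on the distribution of the bounded inputs and responses. Section 2 introduces the model and states the results informally. Section 3 gives the supporting lemmas, two theorems on minimax rates, and two corollaries on sequential prediction and designed experiments. Section 4 concludes, and all proofs are given in Appendix A.

**Notations:** The conjugate exponent of $p$ is $p'$, and $q=\max(4,p')$ for $p>1$. Norms $\|\cdot\|_p$ are taken with respect to Lebesgue measure on $[0,1]^2$. On $\mathbb R^N$, $\langle y,z\rangle_N=N^{-1}\sum_iy_iz_i$ and $\|y\|_N^2=\langle y,y\rangle_N$. The positive constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend at most on $p$. A set $S\subset[0,1]^2$ is a *lower set* if decreasing the coordinates of a point of $S$ keeps it in $S$. It *cuts* a closed rectangle if it contains the lower-left vertex but not the upper-right vertex. In a rectangular grid, a lower set cuts at most one cell on each increasing diagonal.

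## 2. Preisach Operator

Let $\mathcal U_\infty$ be the set of continuous inputs $u:[0,T]\to[0,1]$ with $u(0)=0$. A relay with thresholds $0\le\beta<\alpha\le1$ is initially off. It switches on when $u\ge\alpha$ and off when $u\le\beta$. Define the quadrant with corner $(a,b)$ and the memory state at time $t$ by

$$K(a,b)=\{(\alpha,\beta)\in[0,1]^2:\alpha\le a,\ \beta<b\},\qquad S_t(u)=\bigcup_{s\le t}K\Big(u(s),\min_{[s,t]}u\Big).\tag{1}$$

A relay is on exactly when its thresholds lie in $S_t(u)$. For a signed measure $w$ on $\{0\le\beta<\alpha\le1\}$, extended by zero to the square, the Preisach operator is

$$H_w[u](t)=w\big(S_t(u)\big).\tag{2}$$

**Assumption 1:** The inputs belong to $\mathcal U_k$, where $k\in\{1,2,\dots,\infty\}$. For finite $k$, this is the set of inputs for which $[0,T]$ splits into $2k$ consecutive, possibly degenerate, intervals on which $u$ is alternately nondecreasing and nonincreasing.

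**Assumption 2:** The weights belong to $\mathcal W_p$. For $p>1$, this class consists of the measures with a density of $L^p$-norm at most one. The class $\mathcal W_1$ consists of all signed Borel measures of total variation at most one, and thus includes relay networks of any width with $\ell^1$-bounded readout. In every case $|H_w|\le1$.

**Assumption 3:** The pairs $(u_i,v_i)$, $i=1,\dots,N$, are independent with a common unknown law $P$. Each response $v_i:[0,T]\to[-1,1]$ is measurable. Arbitrary noise and model mismatch are allowed.

Fix any Borel probability measure $\nu$ on $(0,T]$, such as the uniform measure, a sampling grid, or a point mass at $T$. The generalization error and the empirical loss of an operator $H$ are

$$\ell(H)=\mathbb E\int\big(v(t)-H[u](t)\big)^2\nu(dt),\qquad\hat\ell(H)=\frac1N\sum_{i=1}^N\int\big(v_i(t)-H[u_i](t)\big)^2\nu(dt).$$

A least-squares estimator is any $\hat w\in\mathcal W_p$ with $\hat\ell(H_{\hat w})\le\inf_{w\in\mathcal W_p}\hat\ell(H_w)+1/N$. The usual measurability conventions for estimators and suprema are adopted.

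**Definition 1 (Minimax excess error):**

$$\mathcal E_p(N,k)=\inf_{\hat H}\sup_P\Big\{\mathbb E\,\ell(\hat H)-\inf_{w\in\mathcal W_p}\ell(H_w)\Big\}.\tag{3}$$

The infimum is over all learning rules, whose outputs need not be Preisach operators.

The following staircase description of the memory is classical (Mayergoyz, 1986; Brokate and Sprekels, 1996).

**Lemma 1:** *Every state $S_t(u)$ is a lower set. For $u\in\mathcal U_k$ with $k<\infty$, it is a union of at most $k$ quadrants. Conversely, let $1\ge a_1>\dots>a_\kappa>b_\kappa>\dots>b_1\ge0$. The input moving monotonically through $0,a_1,b_1,\dots,a_\kappa,b_\kappa$ produces the state $S=\bigcup_jK(a_j,b_j)$, and*

$$\mathbf 1_S=\sum_{j\le\kappa}\mathbf 1_{K(a_j,b_j)}-\sum_{j<\kappa}\mathbf 1_{K(a_{j+1},b_j)}.\tag{4}$$

**Informal Statement of Theorem 1:** *For bounded Preisach densities and unrestricted loading histories, of order $\varepsilon^{-5/3}$ trajectories are necessary and sufficient for excess error $\varepsilon$. The same holds for $L^p$ densities exactly when $p\ge4/3$.*

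**Informal Statement of Theorem 2:** *For general Preisach measures and sufficiently many cycles, of order $\varepsilon^{-2}\ln k$ trajectories are necessary and sufficient for a small excess error $\varepsilon$.*

## 3. Minimax Generalization Bounds of the Preisach Operator

Lemma 2 reduces the upper bounds to the approximation of all relay responses by one low-dimensional subspace. Lemmas 3–5 construct this subspace from the geometry of the observed staircases. Lemma 6 supplies the matching lower bounds.

Given states $S_1,\dots,S_N$ and a subspace $V\subset\mathbb R^N$, write

$$r_x=\big(\mathbf 1_{S_i}(x)\big)_{i\le N},\qquad d_V(x)=\min_{z\in V}\|r_x-z\|_N\le1,\qquad x\in[0,1]^2.$$

**Lemma 2:** *Suppose that every list of $N$ states of inputs in $\mathcal U_k$ admits a subspace $V$ with $\dim V\le D$ and*

$$\sqrt q\,\|d_V\|_q\le\Gamma\quad(p>1),\qquad\sqrt{2\ln[2(Nk+1)^2]}\,\sup_xd_V(x)\le\Gamma\quad(p=1,\ k<\infty).$$

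*Then every least-squares estimator satisfies*

$$\mathbb E\,\ell(H_{\hat w})-\inf_{w\in\mathcal W_p}\ell(H_w)\le\frac{64D+4}N+\frac{32\Gamma}{\sqrt N}.\tag{5}$$

For a function $F$ that is nonincreasing in each coordinate and a closed square $Q$ of side $s_Q$, let $\operatorname{osc}_QF$ be the value of $F$ at the lower-left vertex minus its value at the upper-right vertex.

**Lemma 3:** *Let $F:[0,1]^2\to[0,1]$ be nonincreasing in each coordinate, and let $D\ge1$. Over all scales together, at most $16D$ dyadic squares satisfy $s_Q\operatorname{osc}_QF>1/D$.*

**Lemma 4:** *Let $S_1,\dots,S_N$ be unions of quadrants, with at most $E$ quadrants in total. For every $B\ge1$, there is a subspace with*

$$\dim V\le2B,\qquad\sup_xd_V(x)^2\le\frac{2E\log_2^2(2B)}{NB}.$$

**Lemma 5:** *Let $p>1$ and $D\ge1$. Any $N$ lower sets admit a subspace with $\dim V\le49D$ and*

$$\|d_V\|_q^2\lesssim D^{-2/q}.\tag{6}$$

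*If each set is a union of at most $k$ quadrants, they also admit a subspace with $\dim V\le171D$ and*

$$\|d_V\|_q^2\lesssim\frac kD\,\min\Big(1,\frac D{k^2}\Big)^{2/q}\ln^2\Big(2+\frac D{k^2}\Big).\tag{7}$$

For the lower bounds, a *reading* at a state $S$ is a $\pm1$-valued observation whose conditional mean, given $S$ and the past, is $w(S)$. For a family $\{w_\theta:\theta\in\{\pm1\}^D\}$, a state $S$ is *$M$-sensitive* if, for every $\theta$, at most $M$ of the single sign flips change $w_\theta(S)$.

**Lemma 6:** *Let $\kappa,J,L$ be positive integers and $D=\kappa JL8^{L-1}$. Put $\zeta=1$ if $p=1$ and $\zeta=L^{-1/2}$ if $p>1$. Suppose that*

$$0<\eta\le\frac{\zeta L}{320D}\min(1,J/\kappa)^{1/p'}.\tag{8}$$

*There exist a distribution $P_0$ of states reachable in $\kappa$ cycles and weights $w_\theta\in\mathcal W_p$, $\theta\in\{\pm1\}^D$, of total variation at most $1/2$, with the following properties.*

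*(i) $P_0$-almost every state is $\kappa L$-sensitive.*

*(ii) Let $\theta$ be uniform. If a possibly randomized estimator $\hat f$ uses at most $N$ readings at adaptively chosen $M$-sensitive states, and $\eta^2\le D/(43NM)$, then*

$$\mathbb E\int\big(\hat f(S)-w_\theta(S)\big)^2P_0(dS)\ge c\,\kappa L\eta^2.$$

*(iii) If $L=1$ and $J=\kappa$, every lower set is $6\kappa$-sensitive and satisfies $|w_\theta(S)|\le6\kappa\eta$. Every quadrant is then $1$-sensitive.*

Balancing the two terms of Eq. (5) and optimizing the integers in Lemma 6 give the two theorems. Their constants are independent of $T$ and $\nu$, and least squares attains their upper bounds.

**Theorem 1:** *Under Assumptions 1–3, let $1<p\le\infty$ and $q=\max(4,p')$. For all $N\ge1$ and $1\le k\le\infty$,*

$$\mathcal E_p(N,k)\asymp\begin{cases}\Big(\dfrac{k\ln^2(2+N/k^5)}{N^2}\Big)^{1/3},&k\le N^{1/5},\\[3mm]\Big(\dfrac{k^{q-4}}{N^{2q-2}}\Big)^{1/(3q-2)},&N^{1/5}\le k\le N^{q/(2q+2)},\\[3mm]N^{-(q+2)/(2q+2)},&k\ge N^{q/(2q+2)}.\end{cases}\tag{9}$$

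*In particular, $\mathcal E_p(N,\infty)\asymp N^{-3/5}$ for $p\ge4/3$, and $\mathcal E_p(N,\infty)\asymp N^{-(3p-2)/(4p-2)}$ for $1<p\le4/3$.*

**Theorem 2:** *Under Assumptions 1–3, for $p=1$ and $k<\infty$,*

$$\mathcal E_1(N,k)\lesssim\min\Big\{\Big(\frac k{N^2}\Big)^{1/3}\ln(2+Nk),\ \sqrt{\frac{\ln(2+Nk)}N},\ 1\Big\},\tag{10}$$

$$\mathcal E_1(N,k)\gtrsim\begin{cases}(k/N^2)^{1/3}\ln(2+N/k^2),&k\le\sqrt N,\\[1mm]\min\big\{1,\sqrt{\ln(2+k^2/N)/N}\big\},&k\ge\sqrt N.\end{cases}\tag{11}$$

*For fixed $\delta>0$, these bounds match up to a constant depending on $\delta$ whenever $k\le N^{1/2-\delta}$ or $k\ge N^{1/2+\delta}$. Moreover, $\mathcal E_1(N,\infty)\asymp1$.*

**Remark 1:** The ordinary Rademacher bound corresponds to $V=\{0\}$ and gives $N^{-1/2}$. Theorem 1 improves this by a power of $N$ for every $p>1$. Its lower bound applies to every learner, including any neural architecture. The transition at $p=4/3$ reflects the shape of the difficult densities. Above it they are spread over the threshold plane, while below it they concentrate near a single staircase.

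**Remark 2:** The proofs use several established techniques. Lemma 2 follows the offset Rademacher method of Liang et al. (2015). Adaptive dyadic partitions go back to Birman and Solomjak (1967) and were applied to monotone functions by Gao and Wellner (2007). Lemma 3 is an analogue, for oscillations, of the weak-type bound on Haar coefficients of Cohen et al. (1999). It prevents a logarithmic loss at $p=4/3$. Lemma 4 uses the range-tree decomposition of Bentley (1979). The Riesz products in Lemma 6 are those of Halász (1981), a device also used for entropy bounds by Temlyakov (1995).

Hysteresis is often identified during operation, from one trajectory. In the sequential setting, the input moves linearly through arbitrary values $0,u(1),\dots,u(N)\in[0,1]$. At step $t$, the learner sees $u(t)$, predicts $\hat y_t$, and then sees an arbitrary $y_t\in[-1,1]$.

**Corollary 1:** *For $2\le p\le\infty$ and $N\ge10$, the minimax value of the regret*

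$$\sum_{t=1}^N(y_t-\hat y_t)^2-\inf_{w\in\mathcal W_p}\sum_{t=1}^N\big(y_t-H_w[u](t)\big)^2$$

*is of order $N^{2/5}$.*

The classical identification experiment measures first-order reversal curves, which are responses to inputs in $\mathcal U_1$. Without noise, these curves determine the operator through Eq. (4). With noise, they are inefficient.

**Corollary 2:** *For every $N$, there is a test distribution of states on which every procedure using $N$ adaptively designed readings has mean-square prediction error at least $cN^{-3/5}$ for some $w\in\mathcal W_\infty$. If the experiments are restricted to $\mathcal U_1$, the same statement holds with $cN^{-1/2}$. By contrast, least squares on $N$ readings drawn from the test distribution always achieves $CN^{-3/5}$.*

## 4. Conclusions

In this study, the distribution-free minimax excess error of Preisach operators is determined for all $L^p$ density classes with $p>1$, jointly in the sample size and the number of loading cycles. These operators can be learned at algebraic rates independent of the time length, although their memory never fades. For general Preisach measures, a logarithmic dependence on the number of cycles is unavoidable.

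Some questions remain. For $p=1$, a logarithmic gap is left in the window $k=N^{1/2+o(1)}$. The sequential rate is established only for $p\ge2$. The dependence on a vanishing noise level and the extension to vector hysteresis are not addressed.

## Appendix A. Proofs for Lemmas, Theorems, and Corollaries

### A.1. Proof of Lemma 1

A union of quadrants is a lower set. Let $t_j$ be the end of the $j$th nondecreasing interval. If $s\le t$ lies in that interval or in the following nonincreasing interval, replacing $s$ by $\min(t_j,t)$ can only enlarge its quadrant in Eq. (1). Hence $k$ quadrants suffice.

For the prescribed input, the minimum after the peak $a_j$ is $b_j$, which gives the stated union. The indices $j$ for which a given point lies in $K(a_j,b_j)$ are consecutive. Adjacent quadrants intersect in $K(a_{j+1},b_j)$, and Eq. (4) follows. ∎

### A.2. Proof of Lemma 2

Choose $w^*\in\mathcal W_p$ whose generalization error is within $\delta$ of the infimum. For $S=S_t(u)$ and $Y=v(t)$, put

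$$h=w(S)-w^*(S),\qquad g_h=(Y-w(S))^2-(Y-w^*(S))^2.$$

Let $\bar P$ denote integration over $(u,v,t)\sim P\otimes\nu$, and let $\bar P_N$ be its version with the empirical law in place of $P$. The midpoint of $\hat w$ and $w^*$ belongs to $\mathcal W_p$. Evaluating both losses at this midpoint gives, for the function $\hat h$ associated with $\hat w$,

$$\bar P_Ng_{\hat h}\le\frac2N-\frac12\bar P_N\hat h^2,\qquad\bar Pg_{\hat h}\ge\frac12\bar P\hat h^2-2\delta.$$

The excess error is at most $\bar Pg_{\hat h}+\delta$, and is therefore at most

$$\sup_h\Big\{2(\bar P-\bar P_N)g_h-\frac12(\bar P+\bar P_N)h^2\Big\}+\frac4N+3\delta.\tag{12}$$

Draw independent times $t_i\sim\nu$. The measure $\bar P_N$ is the conditional mean of the empirical law of the independent triples $(u_i,v_i,t_i)$. By Jensen's inequality, replacing $\bar P_N$ with that law can only increase the expected supremum. Symmetrization with an independent copy of the triples then bounds it by

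$$2\,\mathbb E\sup_h\Big\{2\langle\epsilon,g_h\rangle_N-\frac12\|h\|_N^2\Big\},$$

where the $\epsilon_i$ are independent uniform signs.

The contraction inequality with an offset (Meir and Zhang, 2003) states that, for $\Lambda$-Lipschitz functions $\phi_i$ and any function $A$,

$$\mathbb E\sup_h\Big\{A(h)+\sum_i\epsilon_i\phi_i(h_i)\Big\}\le\mathbb E\sup_h\Big\{A(h)+\Lambda\sum_i\epsilon_ih_i\Big\}.$$

The squared loss is $4$-Lipschitz on $[-1,1]$. The preceding bound is thus at most $2\,\mathbb E\sup_h\{8\langle\epsilon,h\rangle_N-\frac12\|h\|_N^2\}$.

Condition on the states $S_i=S_{t_i}(u_i)$. Let $\Pi$ be the orthogonal projection onto their subspace $V$, and put $Z(x)=\langle\epsilon,r_x-\Pi r_x\rangle_N$. Since $h=\int r_x\,(w-w^*)(dx)$ as a vector in $\mathbb R^N$,

$$8\langle\epsilon,h\rangle_N-\frac12\|h\|_N^2\le32\|\Pi\epsilon\|_N^2+16\|Z\|_{p'},$$

where the last norm is the supremum norm when $p=1$. Here $\mathbb E\|\Pi\epsilon\|_N^2=\dim V/N$, and $Z(x)$ is a Rademacher sum of variance $d_V(x)^2/N$.

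For $p>1$, Khintchine's inequality gives

$$\mathbb E\|Z\|_{p'}\le(\mathbb E\|Z\|_q^q)^{1/q}\le\sqrt{q/N}\,\|d_V\|_q\le\Gamma/\sqrt N.$$

For $p=1$, Lemma 1 shows that $r_x$ takes at most $(Nk+1)^2$ values. The sub-Gaussian maximal inequality gives $\mathbb E\sup_x|Z(x)|\le\Gamma/\sqrt N$. Substituting into Eq. (12) and letting $\delta\to0$ proves Eq. (5). ∎

### A.3. Proof of Lemma 3

Extend $F$ to $\mathbb R^2$ by clamping each coordinate to $[0,1]$. For $z\in[-1,1]$, define

$$m_z([a,b])=F(a,a+z)-F(b,b+z)\ge0.$$

These increments sum to at most one over intervals with disjoint interiors.

Let $\mathcal I_z$ be the family of dyadic intervals $I\subset[-1,1]$ with $|I|\le1$ and $|I|\,m_z(I)>1/(2D)$. It is finite, and its minimal members have disjoint interiors. The reciprocal lengths of the members containing a given minimal member $I_0$ sum to at most $2/|I_0|\le4D\,m_z(I_0)$. Consequently,

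$$\sum_{I\in\mathcal I_z}|I|^{-1}\le4D.\tag{13}$$

Let $Q$ be one of the squares to be counted, with lower-left vertex $(a,b)$ and side $s$. Associate with it the interval $Z_Q=[b-a,b-a+s)\subset[-1,1]$. For $z\in Z_Q$, the point $(a-s,a-s+z)$ is coordinatewise below $Q$, and $(a+s,a+s+z)$ is coordinatewise above it. Thus

$$\frac1{Ds}<\operatorname{osc}_QF\le m_z([a-s,a])+m_z([a,a+s]),$$

and one of these two intervals belongs to $\mathcal I_z$.

Given $z$, $a$, and $s$, at most one square has $z\in Z_Q$. Each member of $\mathcal I_z$ is therefore obtained from at most two squares. By Eq. (13), the number of squares is

$$\int_{-1}^1\sum_Q\frac{\mathbf 1\{z\in Z_Q\}}{s_Q}\,dz\le\int_{-1}^1 8D\,dz=16D.\qquad∎$$

### A.4. Proof of Lemma 4

The case $E=0$ is immediate. After empty and redundant quadrants are removed, the corners of each $S_i$ can be ordered with $a_j$ decreasing and $b_j$ increasing. With $b_0=0$, the set is the disjoint union of the strips $\{\alpha\le a_j,\ b_{j-1}\le\beta<b_j\}$. List the strips of all the sets in decreasing order of their right endpoints.

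For a collection $\mathcal A$ of strips, let $z_{\mathcal A}(\beta)\in\{0,1\}^N$ indicate the sets that have a strip in $\mathcal A$ at height $\beta$. Then $r_{(\alpha,\beta)}=z_{\mathcal A}(\beta)$ for a prefix $\mathcal A$ of the list. For fixed $\beta$, disjoint collections give vectors with disjoint supports.

Put $\lambda=\log_2(2B)$ and $n=\lceil E\lambda/B\rceil$. For each $j\ge0$, divide the list into consecutive complete blocks of $2^jn$ strips. Since $E/n\le B$, at most $\lambda$ block sizes occur. Every prefix is a disjoint union of at most $\lambda$ blocks and at most $n-1$ further strips.

Fix a block $\mathcal A$ and sweep $\beta$ upward. Process the endpoints of its strips one at a time, with removals first in case of ties. This produces a sequence of $2|\mathcal A|+1$ binary vectors that starts at zero, changes one coordinate at each step, and contains every $z_{\mathcal A}(\beta)$.

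Split this sequence into consecutive groups of $n$ vectors, the last possibly shorter, and take the coordinatewise minimum of each group. The first minimum is zero, and there are at most $2|\mathcal A|/n$ others. Let $V$ be the span of these minima over all blocks. Then $\dim V\le2\lambda E/n\le2B$.

Subtracting its group minimum from $z_{\mathcal A}(\beta)$ leaves a binary vector with at most $n-1$ ones, supported within the support of $z_{\mathcal A}(\beta)$. The errors from the blocks of a prefix and from its remaining strips therefore have disjoint supports. Hence

$$Nd_V(x)^2\le(\lambda+1)(n-1)\le2E\lambda^2/B.\qquad∎$$

### A.5. Proof of Lemma 5

Let $F=N^{-1}\sum_i\mathbf 1_{S_i}$. Starting from $[0,1]^2$, split a dyadic square into four whenever $s_Q\operatorname{osc}_QF>1/D$. By Lemma 3, the resulting tree has at most $1+48D\le49D$ leaves.

Let $x_Q$ be the upper-right vertex of a leaf $Q$, and let $V$ be the span of the vectors $r_{x_Q}$. For $x\in Q$, monotonicity gives

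$$d_V(x)^2\le\|r_x-r_{x_Q}\|_N^2=F(x)-F(x_Q)\le\frac1{Ds_Q}.\tag{14}$$

Each leaf contributes at most $D^{-2}$ to $\int d_V^4$. Since $d_V\le1$ and $q\ge4$, it follows that $\int d_V^q\le49/D$. This proves Eq. (6).

For Eq. (7), also stop the subdivision at the dyadic side length $s_0\in(1/(2k),1/k]$. There are still at most $49D$ leaves. The leaves of larger side satisfy Eq. (14), so $d_V^2\le k/D$ on them. Their total contribution to $\int d_V^q$ is at most

$$\min\Big\{\Big(\frac kD\Big)^{q/2},\ \Big(\frac kD\Big)^{q/2-2}\frac{49}D\Big\}\le49\Big(\frac kD\Big)^{q/2}\min\Big(1,\frac D{k^2}\Big).\tag{15}$$

Now consider a leaf $Q$ of side $s_0$. On $Q$, the vector $r_x-r_{x_Q}$ involves only the sets that cut $Q$. For each such set, the quadrants extending beyond the right side of $Q$ have nested intersections with $Q$. The same holds for those extending above its top. Within $Q$, the set is therefore described by at most two quadrants in addition to those with corners in $Q$.

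Let $E_Q$ be the total number of quadrants retained for $Q$. A set cuts fewer than $4k$ cells of side $s_0$, and each of its corners lies in at most four cells. Thus $\sum_QE_Q\le12Nk$.

Apply Lemma 4 to the retained quadrants with $B_Q=1+DE_Q/(Nk)$, and add the resulting subspaces to $V$. Then $\sum_QB_Q\le61D$, so $\dim V\le171D$. On each such leaf,

$$d_V^2\le\frac{2k}D\log_2^2(2B_Q).$$

Put $M=\min(D,k^2)$ and $\rho=D/M\ge1$. There are at most $49M$ leaves of side $s_0$, each of area at most $k^{-2}$. The inequality $\log_2(2B)\le\log_2(2\rho)+\log_2(1+B/\rho)$ implies $\log_2^q(2B)\lesssim\log_2^q(2\rho)+B/\rho$. These leaves therefore contribute at most

$$C\Big(\frac kD\Big)^{q/2}\frac M{k^2}\log_2^q(2\rho)$$

to $\int d_V^q$. Together with Eq. (15), this proves Eq. (7). ∎

### A.6. Proof of Lemma 6

*Cells.* Put $G=\kappa J$ and $m=\max(\kappa,\lceil\sqrt G\rceil)$. Divide $[1/2,1]\times[0,1/2]$ into $m$ columns, numbered from right to left, and $5m$ rows, numbered upward. Each cell has area $a=1/(20m^2)$, and

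$$Ga\ge\min(1,J/\kappa)/80.\tag{16}$$

For $h=0,\dots,2m-1$, consider the cells in column $i$ and row $i+2h$, where $1\le i\le m$. Each of these $2m$ sequences contains $\lfloor m/\kappa\rfloor\ge m/(2\kappa)$ disjoint runs of $\kappa$ consecutive cells. There are thus at least $m^2/\kappa\ge J$ runs. Select $J$ of them and call their $G$ cells *active*.

To draw a state from $P_0$, choose one selected run uniformly and place one corner uniformly in each of its cells, independently. By Lemma 1, the union of the corresponding quadrants is reachable in $\kappa$ cycles. The corners of the subtracted quadrants in Eq. (4) lie in inactive cells, because their row and column numbers differ by an odd number.

*Building blocks.* Identify each active cell with $[0,1]^2$ by increasing affine maps of the coordinates. For an $8$-adic interval $I$, let $\chi_I$ vanish outside $I$ and take the values

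$$+1,-1,-1,+1,-1,+1,+1,-1$$

on its eight children. This function is orthogonal to polynomials of degree at most two. Its primitive $\varphi_I(t)=\int_{-\infty}^t\chi_I$ therefore vanishes outside the interior of $I$ and is orthogonal to affine functions. It is also affine on each child. Hence the functions $\varphi_I$ have mean zero and are mutually orthogonal, with $\int\varphi_I^2=c_0|I|^3$ for $c_0=1/192$.

For $R=I\times I'$, write $\chi_R=\chi_I\otimes\chi_{I'}$ and $\varphi_R=\varphi_I\otimes\varphi_{I'}$. In cell coordinates, the integral of $\chi_R$ over a quadrant equals $\varphi_R$ at its corner. It vanishes unless that corner is interior to $R$.

For $j=0,\dots,L-1$, a rectangle has *shape $j$* if $|I|=8^{-j}$ and $|I'|=8^{-(L-1-j)}$. Its area is $\omega=8^{-(L-1)}$. Over all active cells and shapes there are $D$ such rectangles, and they index the signs $\theta_R$. In each cell, put $g_j=\sum_{R\text{ of shape }j}\theta_R\chi_R$, which is $\pm1$-valued almost everywhere.

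Let $j_1<\dots<j_t$. On each $8$-adic rectangle $R'$ with side lengths $8^{-j_t}$ and $8^{-(L-1-j_1)}$,

$$g_{j_1}\cdots g_{j_t}=\pm\chi_{R'}.\tag{17}$$

Indeed, all the signs are constant there, as is every factor except the finest one in each coordinate. If $t\ge2$, the area of $R'$ is smaller than $\omega$.

*Weights.* Put $A=\eta/(a\zeta\omega)$. Let $w_\theta$ have density $AW$ on each active cell and zero elsewhere, where

$$W=\prod_j(1+g_j)-1\quad(p=1),\qquad W=\operatorname{Im}\prod_j(1+\mathrm i\zeta g_j)\quad(p>1).$$

For $p=1$, the product is nonnegative and has integral one by Eq. (17), so $\int|W|\le2$. For $p>1$, $|W|\le(1+1/L)^{L/2}\le2$. Eqs. (8) and (16) now give

$$\|w_\theta\|_p\le2A(Ga)^{1/p}=\frac{2\eta D}{\zeta L}(Ga)^{-1/p'}\le\frac12.$$

By Eq. (17), flipping $\theta_R$ changes $W$ by a linear combination of functions $\chi_{R'}$ with $R'\subset R$. This change has $L^1$-norm at most $4\zeta\omega$. For $p>1$, that follows from the modulus of the remaining product.

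For $p=1$, let $R$ have shape $j_0$. The norm of the change is $2\int_R\prod_{j\ne j_0}(1+g_j)=2\omega$. To see the equality, note that every nonconstant term of the product contains a shape larger or smaller than $j_0$. It then integrates to zero over $R$ in the first or the second coordinate, respectively.

It follows that a flip changes any $w_\theta(S)$ by at most $4\eta$. For a state of the form (4), it has no effect unless one of the corners in Eq. (4) is interior to $R$. A point is interior to at most $L$ of the indexing rectangles, which proves (i).

If $L=1$ and $J=\kappa$, then $m=\kappa$ and $W=g_0$. A lower set cuts fewer than $6m$ cells. Each cut cell contributes at most $Aa=\eta$ in absolute value, and every other cell contributes zero. A quadrant has only one corner. This proves (iii).

*Estimation.* For each $8$-adic rectangle $R'$ in an active cell, define $e_{R'}(S)$ as the value of $\varphi_{R'}$ at the sampled corner in that cell, or zero if its run was not chosen. These functions are orthogonal in $L^2(P_0)$. Within a cell this was shown above. Different cells of a run give independent centered variables, and different runs give disjoint supports.

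For an indexing rectangle, $\|e_R\|_{L^2(P_0)}^2=c_0^2\omega^3/J$. By Eqs. (4) and (17), the function $S\mapsto w_\theta(S)$ is a linear combination of the $e_{R'}$, and its coefficient on $e_R$ is $\eta\theta_R/\omega$. Let $\hat\theta_R$ be the sign of $\langle\hat f,e_R\rangle_{L^2(P_0)}$. Bessel's inequality gives

$$\int\big(\hat f(S)-w_\theta(S)\big)^2P_0(dS)\ge\frac{c_0^2\eta^2\omega}J\,\#\{R:\hat\theta_R\ne\theta_R\}.\tag{18}$$

The rest is Assouad's argument (Tsybakov, 2009). The Kullback–Leibler divergence between readings with means $f,f'\in[-1/2,1/2]$ is at most

$$\frac{(f-f')^2}{1-f'^2}\le\frac43(f-f')^2.\tag{19}$$

By the chain rule, the divergence between the laws of the whole experiment under $\theta$ and under one of its flips, averaged over the $D$ flips, is at most $64NM\eta^2/(3D)\le1/2$. Pinsker's and Jensen's inequalities bound the average total variation distance by $1/2$. The expected number of incorrect signs is thus at least $D/4$. Since $D\omega/J=\kappa L$, Eq. (18) proves (ii). ∎

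### A.7. Proof of Theorem 1

Let $D_*$ be $N$ times the right-hand side of Eq. (9), and put $\lambda=\ln(2+N/k^5)$. In the three regimes, respectively,

$$D_*^3=Nk\lambda^2,\qquad D_*^{3-2/q}=Nk^{1-4/q},\qquad D_*^{2+2/q}=N.\tag{20}$$

In the first regime, $D_*\ge k^2$ and $\ln(2+D_*/k^2)\asymp\lambda$. In the second, $k\le D_*\le k^2$.

*Upper bound.* Apply Lemma 5 with $D=D_*$, using Eq. (7) in the first two regimes and Eq. (6) in the third. By Eq. (20), $\|d_V\|_q^2\lesssim D_*^2/N$ in every case. Lemma 2 bounds the excess error by $CD_*/N$.

*Reduction to readings.* Take a distribution of states reachable in at most $k$ cycles. Let the input create $S$ during $[0,\tau]$ and remain constant afterward. Let the response be zero before $\tau$ and equal to a single reading at $S$ from $\tau$ onward. Each trajectory then reveals only its state and that reading.

For a learned operator $\hat H$, let $\hat f(S)$ be the $\nu$-average of its output over $[\tau,T]$. Jensen's inequality gives

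$$\ell(\hat H)-\ell(H_w)\ge\nu([\tau,T])\,\mathbb E_S\big(\hat f(S)-w(S)\big)^2-\nu((0,\tau)).$$

Letting $\tau\to0$ transfers every lower bound for estimation from $N$ independent readings to $\mathcal E_p(N,k)$. Apply Lemma 6 with $M=\kappa L$ and the largest admissible $\eta$. For every $p\ge1$ and $\kappa\le k$, this gives

$$\mathcal E_p(N,k)\gtrsim\min\Big\{\frac DN,\ \frac{\kappa L^3\zeta^2}{D^2}\min(1,J/\kappa)^{2/p'}\Big\},\qquad D=\kappa JL8^{L-1}.\tag{21}$$

*Choice of parameters.* In the first regime, take $\kappa=k$. Let $L$ be the largest integer with $L8^{L-1}\le D_*/k^2$, and put $J=\lfloor D_*/(kL8^{L-1})\rfloor$. Then $J\ge k$, $L\gtrsim\lambda$, and $D_*/2\le D\le D_*$. Since $L^3\zeta^2=L^2$, Eq. (20) shows that both terms in Eq. (21) are at least $cD_*/N$.

If $p\ge4/3$, the other two regimes both have the rate $N^{-3/5}$. Their lower bound follows from the first regime with $\lfloor N^{1/5}\rfloor$ cycles, because $\mathcal E_p(N,k)$ is nondecreasing in $k$.

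If $p<4/3$, then $p'=q$. In the second regime, take $L=1$, $\kappa=k$, and $J=\lfloor D_*/k\rfloor\in[1,k]$. The second term of Eq. (21) is then of order $k^{1-4/q}D_*^{2/q-2}=D_*/N$. In the third regime, take $L=J=1$ and $\kappa=\lfloor D_*\rfloor\le k$. That term is now of order $D_*^{-1-2/q}=D_*/N$. In both cases $D\asymp D_*$. ∎

### A.8. Proof of Theorem 2

*Upper bound.* Put $\Lambda=\ln(2+Nk)$ and $B=(Nk)^{1/3}\Lambda$. Lemmas 2 and 4, with $E=Nk$, bound the excess error by

$$C\Big(\frac BN+\sqrt{\frac{k\Lambda^3}{BN}}\Big)=\frac{2CB}N.$$

The choice $V=\{0\}$ gives $C\sqrt{\Lambda/N}$, and the loss never exceeds four. This proves Eq. (10).

*Lower bound for $k\le\sqrt N$.* Put $\lambda=\ln(2+N/k^2)$ and $D_*=(Nk)^{1/3}\lambda\ge k$. Take $\kappa=k$, the largest $L$ with $L8^{L-1}\le D_*/k$, and $J=\lfloor D_*/(kL8^{L-1})\rfloor$. Then $L\gtrsim\lambda$ and $D\asymp D_*$. Since $\zeta=1$ and $p'=\infty$, Eq. (21) gives $cD_*/N$.

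*Lower bound for $k\ge\sqrt N$.* Put $\lambda=\ln(2+k^2/N)$. If $\lambda<36$, use the preceding bound with $\lfloor\sqrt N\rfloor$ cycles. Otherwise, let $s=\lceil3\sqrt{N/\lambda}\rceil\le\sqrt N$ and $n=\lfloor k/s\rfloor$. Then $\ln n\ge\lambda/3\ge12$.

In the grid of Appendix A.6 with $m=k$, take $sn$ of the cells $(i,i)$ and divide them into $s$ groups of $n$. Generate a state by including, independently with probability $1/2$, the quadrant at the upper-right vertex of each cell. Up to null sets, this state contains the chosen cells and misses the others. It is reachable in at most $k$ cycles.

For $\theta\in\{1,\dots,n\}^s$, let $w_\theta$ spread mass $1/(2s)$ uniformly over cell $\theta_j$ of each group $j$. With $d_H$ denoting Hamming distance,

$$\mathbb E_S\big(w_\theta(S)-w_{\theta'}(S)\big)^2=\frac{d_H(\theta,\theta')}{8s^2}.$$

A Hamming ball of radius $s/2$ has at most $2^sn^{s/2}$ elements. Greedy selection therefore gives at least $n^{s/4}$ words at mutual distance at least $s/2$. By Eq. (19), the divergence between any two of their sample laws is at most

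$$\frac N{6s}\le\frac{s\ln n}{16}.$$

Also $\ln2\le(s\ln n)/16$. Fano's inequality (Tsybakov, 2009) shows that every test among these words has average error probability at least $1/2$. Their squared separation is at least $1/(16s)$, so the estimation risk is at least $1/(128s)$. The reduction in Appendix A.7 proves Eq. (11). Letting $k\to\infty$ proves the last assertion. ∎

### A.9. Proof of Corollary 1

*Upper bound.* Use the features $\mathbf 1_{S_t}\in L^2([0,1]^2)$, whose Gram matrix is $\mathbf K_{ij}=|S_i\cap S_j|$. For outcomes in $[-1,1]$ and any $\gamma>0$, the kernel forecaster of Gammerman et al. (2004) has regret at most

$$\gamma\|w\|_2^2+\ln\det(\mathbf I+\mathbf K/\gamma)\tag{22}$$

against every $w\in L^2$. Here $\|w\|_2\le1$, because $p\ge2$.

A lower set cuts fewer than $2m$ cells of an $m\times m$ grid. Its indicator is thus within squared distance $2/m$ of the $m^2$-dimensional space of functions constant on the cells. The decreasingly ordered eigenvalues of $\mathbf K$ consequently satisfy $\sum_{j>m^2}\mu_j\le2N/m$, and hence $\mu_{2m^2}\le2N/m^3$. Together with $\mu_1\le N$, this gives $\mu_j\le CNj^{-3/2}$. Therefore,

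$$\ln\det(\mathbf I+\mathbf K/\gamma)\le\int_0^\infty\ln\big(1+CN\gamma^{-1}x^{-3/2}\big)\,dx\lesssim(N/\gamma)^{2/3}.$$

Taking $\gamma=N^{2/5}$ in Eq. (22) proves the upper bound.

*Lower bound.* Use Lemma 6 with

$$p=\infty,\qquad L=1,\qquad\kappa=J=m=\lceil N^{1/5}\rceil,\qquad\eta=\frac1{320m^2}.\tag{23}$$

The condition in part (ii) holds with $M=6m$, and $\mathcal W_\infty\subset\mathcal W_p$.

Draw $\theta$ uniformly and let every $y_t$ be a reading. Divide time into episodes of $4m+2$ steps. In each episode, the input returns to zero in one step, which erases the memory. It then creates a fresh state from $P_0$ in $2m$ steps and holds it for $2m+1$ steps. Since $N\ge4m+2$ for $N\ge10$, at least $N/4$ steps are holding steps. The expected regret is at least

$$\sum_t\mathbb E\big(\hat y_t-w_\theta(S_t)\big)^2.$$

Fix a holding step. By part (iii), all means are at most $1/(50m)$ in absolute value. Given $\theta$ and the inputs, every sequence of earlier readings in the current episode has probability at least $(1-1/(50m))^{6m}\ge1/2$ times its probability under fair coins. The expected squared error at this step is thus at least half of its value when those readings are replaced by fair coins.

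After this replacement, $\hat y_t$ is a randomized estimator trained on the preceding episodes and evaluated at an independent state from $P_0$. Part (ii) bounds its error from below by $cm^{-3}$. Summing over the holding steps gives $cNm^{-3}\gtrsim N^{2/5}$. ∎

### A.10. Proof of Corollary 2

With the parameters in Eq. (23), every state is $6m$-sensitive, and Lemma 6 gives the lower bound $cm^{-3}\gtrsim N^{-3/5}$.

For experiments in $\mathcal U_1$, use the same parameters with $m=\lceil N^{1/6}\rceil$. Every training state is a quadrant, so $M=1$, and $\eta^2\le m^2/(43N)$. Lemma 6 now gives $cm^{-3}\gtrsim N^{-1/2}$.

Finally, when the responses are readings and $\nu$ is the point mass at $T$, the excess error equals the mean-square prediction error. The upper bound then follows from Theorem 1. ∎
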